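\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rdf}{\ensuremath{\mathrm{RDF}}}
\newcommand{\rdfx}{\ensuremath{\mathrm{RDF}^{\times}}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\SUp}{\mathrm{Strict\_Up}}
\newcommand{\Cx}{\mathrm{Convex}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}

\title{\large\bf A decision algorithm for a fragment of real analysis with
products of functions,\\ and a dichotomy for closed derivative predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

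\begin{document}
\maketitle

\begin{abstract}
We study a quantifier-free language, \rdfx, for real numbers and continuously
differentiable functions of one variable, in which functions can be added and
multiplied. Its atoms impose polynomial conditions, monotonicity, and bounds
on first derivatives over bounded or unbounded intervals. It has no convexity
predicates. We give an algorithm which eliminates the functional variables
from a formula. Hence satisfiability is decidable. Moreover, every satisfiable
formula has a model made of semialgebraic functions.

The language is maximal in the following sense. Let $K\subseteq\R^d$ be a
closed set definable in Tarski's theory of reals. A predicate stating that a
vector of $d$ first derivatives stays in $K$ over an interval can be added
without loss of decidability if and only if every connected component of $K$
is a convex polyhedron, in which case the predicate is already expressible.
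Adding convexity also makes satisfiability undecidable, even with three
convexity atoms per formula.

\smallskip
\noindent{\bf Key words:} Decision procedures, Elementary real analysis,
Products of functions, Semialgebraic sets, Undecidability.

\noindent{\bf MS Classification 2020:} {\bf 03B25}, 03D35, 14P10, 26A48.
\end{abstract}

\section{Introduction}

A proof verifier for analysis can leave statements about real numbers to
Tarski's decision method \cite{Tarski,Collins}. For statements about unknown
functions, a series of decidable fragments has been built on that method.
The theories of \cite{CFOS,CCG} treat comparison, monotonicity and convexity
of continuous functions over intervals. The theory \rdf\ of Cantone and
Cincotti \cite{CC} treats $C^1$ functions and bounds on their derivatives.
Buriola, Cantone, Cincotti, Omodeo and Spart\`a added sums and scalar
multiples \cite{B23}, and then considered higher derivatives \cite{B24}.

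In all these decidable fragments numbers can be multiplied, but functions can
only be combined linearly. Their algorithms test finitely many inequalities at
the points named in a formula, and then interpolate between these points. This
no longer works once a condition such as $f^2+g^2=1$ is imposed on an
interval. The functions must then follow a curved, possibly singular set, and
may be obstructed far from any named point. The difficulty does not arise in
the quantifier-free theory decided by Ratschan \cite{Ratschan}, whose
formulae constrain functions at finitely many points only.

In this paper we ask how much of \rdf\ remains decidable when functions can be
multiplied. We introduce the theory \rdfx, whose functional terms are
polynomials in any number of unknown $C^1$ functions. It contains all
predicates of \rdf\ except those for convexity and concavity, and it allows
any Tarski formula to be imposed pointwise over an interval. We prove three
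results.
\begin{enumerate}
\item \rdfx\ is decidable. In fact, its functional variables can be eliminated
effectively, and semialgebraic $C^1$ functions suffice as models
(Theorem~\ref{thm:main}).
\item Let $K\subseteq\R^d$ be closed and defined by a Tarski formula. The
predicate ``$(F_1',\dots,F_d')\in K$ throughout an interval'' preserves
decidability exactly when all connected components of $K$ are convex polyhedra
(Theorem~\ref{thm:dich}). Thus each such predicate is either expressible in
\rdfx\ or makes it undecidable.
\item With convexity, \rdfx\ becomes undecidable, and three convexity atoms
per formula are enough (Theorem~\ref{thm:convex}).
\end{enumerate}

The first result rests on deciding whether a semialgebraic set contains a
$C^1$ curve which is monotone in specified coordinates and has prescribed
positions and velocities at its ends. For finite unions of polyhedra,
Benerecetti and Faella \cite{BF} solved the corresponding reachability problem
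for differentiable trajectories. There a trajectory which returns to a convex
piece can be shortened along a segment. A semialgebraic set need not be a
finite union of convex pieces, so we use a different partition. Its
construction replaces excursions of a path by arcs inside level sets, a device
which Basu, Gabrielov and Vorobjov use to prove connectedness
\cite[Lemma~1]{BGV1}. These authors also obtain monotone cells and monotone
curves for sets of dimension at most two \cite{BGV2}. Partitions whose points
are joined by short curves appear in the work of Kurdyka and Orro \cite{KO}.

The negative results use the unsolvability of Hilbert's tenth problem
\cite{Mat}, in one case through the sine function, following Richardson
\cite{Richardson}. The counter in Lemma~\ref{lem:corner} is in the spirit of
the undecidability proof for constant-rate systems in \cite{Krishna}. The
periodic curve in Theorem~\ref{thm:convex} was suggested by the rigidity of
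Euler splines in Landau's problem \cite{Schoenberg}.

Section~\ref{sec:theory} defines \rdfx, and Section~\ref{sec:norm} turns its
formulae into problems about curves. Section~\ref{sec:curves} prepares the
geometric tools for the algorithm, which is given and proved correct in
Section~\ref{sec:algo}. Section~\ref{sec:limits} contains the undecidability
results. We end with some open questions.

\section{The \rdfx\ theory}\label{sec:theory}

A \emph{Tarski formula} is a first-order formula in the language of ordered
rings, without parameters. A subset of $\R^n$ is \emph{definable} if a Tarski
formula defines it, and \emph{semialgebraic} if it can be so defined with real
parameters. Definable sets are given to algorithms by their formulae.

The language has numerical variables $x,y,\dots$, functional variables
$f,g,\dots$, and a symbol $\iota$ for the identity function.

\begin{definition}
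\emph{Numerical terms} and \emph{functional terms} are generated by the
following rules.
\begin{enumerate}
\item Numerical variables, $0$ and $1$ are numerical terms.
\item Functional variables, $\iota$, and numerical terms (read as constant
functions) are functional terms.
\item Both sorts of terms are closed under $+$, $-$ and $\cdot$\,.
\item If $F$ is a functional term and $t$ a numerical term, then $F(t)$ and
$D[F](t)$ are numerical terms.
\end{enumerate}
\end{definition}

\begin{definition}
An \rdfx-\emph{formula} is a propositional combination of \emph{atoms}
\[
t_1=t_2,\qquad t_1>t_2,\qquad \Phi(F_1,\dots,F_k)_A,\qquad
(D[F]\bowtie t)_A,\qquad \Up(F)_A,\qquad \SUp(F)_A .
\]
Here $t,t_1,t_2$ are numerical terms, $F,F_1,\dots,F_k$ are functional terms,
$\Phi$ is a Tarski formula with $k$ free variables, and
${\bowtie}\in\{=,<,\le,>,\ge\}$. The range $A$ is an open, closed or half-open
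interval whose ends are numerical terms or $\pm\infty$.
\end{definition}

\begin{definition}
An \emph{interpretation} assigns real numbers to the numerical variables and
members of $C^1(\R)$ to the functional variables. Operations on functions are
pointwise, and $D$ is differentiation. The atoms $\Phi(F_1,\dots,F_k)_A$ and
$(D[F]\bowtie t)_A$ are true if the indicated relation holds at every real
number in $A$. The atoms $\Up(F)_A$ and $\SUp(F)_A$ are true if $F$ is,
respectively, nondecreasing and strictly increasing on $A$. A \emph{model} of
$\varphi$ is an interpretation which makes $\varphi$ true. We write
$\Sol(\varphi)$ for the set of tuples of values taken by the numerical
variables of $\varphi$ in its models.
\end{definition}

Comparisons such as $(F>G)_A$ are instances of $\Phi(F,G)_A$, and decreasing
functions are handled by a change of sign. We use real algebraic constants
freely: each can be named by a variable whose defining condition is conjoined
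to the formula.

\begin{example}
\emph{If $f(0)=1$ and $f'\ge f^2$ on $[0,b]$, then $b<1$.} Putting $g=1/f$ on
$[0,b]$, this reduces to the unsatisfiability of
\[
b\ge1\ \wedge\ f(0)=1\ \wedge\ (f\cdot g=1)_{[0,b]}\ \wedge\
(D[g]\le-1)_{[0,b]} .
\]
\end{example}

\begin{example}
\emph{How long does it take to go halfway round the unit circle, if neither
coordinate may change at a rate above $1$?} With the obvious abbreviations,
let $\varphi$ be
\[
b>0\wedge f(0)=1\wedge f(b)=-1\wedge(f^2+g^2=1)_{[0,b]}\wedge
(|D[f]|\le1)_{[0,b]}\wedge(|D[g]|\le1)_{[0,b]} .
\]
Then $\Sol(\varphi)=[2\sqrt2,+\infty)$, whereas the difference quotients
between the named points $0$ and $b$ only give $b\ge2$.
\end{example}

\section{The normalization process}\label{sec:norm}

The \emph{jet} of a $C^1$ curve $\gamma$ at $t$ is the pair
$(\gamma(t),\gamma'(t))$.

\begin{definition}
A \emph{system} $\Sigma=(S,W,Z,Z_+)$ consists of a definable set
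$S\subseteq\R^n$ and index sets
$Z_+\subseteq Z\subseteq W\subseteq\{1,\dots,n\}$ with $1\in Z$. Let
$-\infty\le a<b\le+\infty$. A \emph{solution} of $\Sigma$ on $(a,b)$ is a
$C^1$ map $\gamma\colon[a,b]\cap\R\to\R^n$ with $\gamma_1(t)=t$ such that
\begin{enumerate}
\item $\gamma(t)\in S$ for $a<t<b$;
\item $\gamma_i$ is nondecreasing for $i\in W$ and strictly increasing for
$i\in Z$;
\item $\gamma_i'(t)>0$ for $i\in Z_+$ and $a<t<b$.
\end{enumerate}
\end{definition}

\begin{definition}
An \emph{ordered form} has a tuple $\bar c$ of numerical variables, among
which are $v_1,\dots,v_r$ with $r\ge1$. Put $v_0=-\infty$ and
$v_{r+1}=+\infty$. The form consists of a Tarski formula $\Psi(\bar c)$
implying $v_1<\dots<v_r$ and, for each $l=0,\dots,r$, of a system $\Sigma_l$
together with a jet for each finite end of $(v_l,v_{l+1})$. The entries of
these jets are integer polynomials in $\bar c$, and the position prescribed at
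an end has that end as its first coordinate.

A value of $\bar c$ is \emph{feasible} if it satisfies $\Psi$ and each
$\Sigma_l$ has a solution on $(v_l,v_{l+1})$ with the prescribed jets.
\end{definition}

\begin{lemma}\label{lem:norm}
From a formula $\varphi$ one can compute finitely many ordered forms, whose
variables include the numerical variables of $\varphi$, such that a tuple lies
in $\Sol(\varphi)$ if and only if it extends to a feasible value for one of
them. Semialgebraic solutions of the systems yield a model with semialgebraic
functions.
\end{lemma}

\begin{proof}
The first steps follow \cite{CFOS,CC}. By using the terms $\pm(F-t\iota)$, we
may assume that derivative atoms have the form $(D[F]\ge0)_A$ or $(D[F]>0)_A$.
Pass to disjunctive normal form and treat each disjunct separately.

Replace each negated interval atom by a counterexample, using fresh variables
$v,v'$. Thus $\neg\Phi(F_1,\dots,F_k)_A$ becomes
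$v\in A\wedge\neg\Phi(F_1(v),\dots,F_k(v))$, and derivative atoms are treated
likewise. The literal $\neg\Up(F)_A$ becomes
$v,v'\in A\wedge v<v'\wedge F(v)>F(v')$; for $\neg\SUp(F)_A$ the last
inequality is weak. Next, name all numerical subterms by fresh variables,
innermost first. Each functional term is now a polynomial in numerical
variables, $\iota$, and the functional variables $f_1,\dots,f_k$. By the chain
rule, the literals without intervals are Tarski conditions on numerical
variables and on terms $f_j(v)$, $D[f_j](v)$.

Consider the variables which occur as arguments of functions or as ends of
intervals, adding one if there is none. Split into cases according to their
order, ties included, and record the case in $\Psi$. Let $v_1<\dots<v_r$
represent the distinct values. Introduce variables $y_{jl},y'_{jl}$ for
$f_j(v_l),f_j'(v_l)$, and let $\bar c$ list all numerical variables. Each range
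$A$ is a union of points $v_l$ and of intervals $(v_l,v_{l+1})$. A pointwise or
derivative atom holds on $A$ if and only if it holds on each of these pieces.
By continuity, a monotonicity atom holds on $A$ if and only if it holds on each
of the open pieces. Put into $\Psi$ the literals without intervals and all
conditions at the points $v_l$.

For the interval $(v_l,v_{l+1})$ use the following coordinates:
\begin{itemize}
\item the argument $t$, and the values $y_1,\dots,y_k$ of the functions;
\item for each variable $c$ of $\bar c$, two coordinates $c$ and $-c$, both
in $W$;
\item for each derivative or monotonicity atom on this interval, with term
$F$, a coordinate $F(\bar c,t,y_1,\dots,y_k)$ in $W$. It is also in $Z$ for
$\SUp(F)$, and in $Z$ and $Z_+$ for $D[F]>0$.
\end{itemize}
Let $S$ consist of the tuples of this shape which satisfy the pointwise atoms
on the interval. This defines $\Sigma_l$. The jet at a finite end $v_m$ is
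computed by the chain rule from $t=v_m$, $y_j=y_{jm}$, $y_j'=y'_{jm}$ and
$\bar c\,'=0$.

A model clearly gives solutions with these jets. Conversely, along a solution
both $c$ and $-c$ are nondecreasing, so $c$ is constant. It has the intended
value, since each interval has a finite end. Hence the coordinates
$y_1,\dots,y_k$ satisfy all atoms on the interval. Their values and derivatives
agree at the points $v_l$, so they join into $C^1$ functions on $\R$ which give
a model.
\end{proof}

\section{Monotone curves in definable sets}\label{sec:curves}

We use three standard facts of semialgebraic geometry \cite{BCR,vdD}.
\begin{description}
\item[Cell decomposition.] For every $e\ge1$ and every order of the
coordinates, a semialgebraic set has a finite partition into cylindrical $C^e$
cells. Fixing the values of an initial segment of the coordinates in such a
cell gives a $C^e$ cell or the empty set. Any two points of a cell are joined
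in it by a semialgebraic path. A coordinate projection maps the cell
bijectively onto an open subset of some $\R^d$, with a semialgebraic $C^e$
inverse. For a definable set the cells can be taken definable. They can then be
computed, for instance by testing candidate partitions with Tarski's method.
\item[Monotonicity.] A semialgebraic function of one variable has one-sided
limits in $[-\infty,+\infty]$. After finitely many points are removed, it is
$C^1$ with derivative of constant sign ($-$, $0$ or $+$) on each remaining
interval.
\item[Curve selection.] Every point in the closure of a semialgebraic set is
the limit at $0$ of a continuous semialgebraic map from $(0,1)$ into the set.
\end{description}

Paths are continuous. Call a path \emph{$k$-monotone} if each of its first $k$
coordinates is nondecreasing or nonincreasing, and if every coordinate in which
its two ends agree is constant along it.

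\begin{lemma}\label{lem:part}
Given a definable $S\subseteq\R^n$ and $0\le k\le n$, one can compute a finite
partition $\PP_k(S)$ of $S$ into definable sets such that any two points in the
same part are joined by a semialgebraic $k$-monotone path in $S$.
\end{lemma}

\begin{proof}
For each $J\subseteq\{1,\dots,n\}$, decompose $S$ into $C^2$ cells with the
coordinates in $J$ listed first. Let $\PP_0(S)$ be the common refinement of
these decompositions. Suppose that $p,q$ lie in one part, and let
$J=\{i:p_i=q_i\}$. They lie in a single cell of the decomposition for $J$. Its
intersection with $\{x:x_i=p_i\text{ for }i\in J\}$ is a cell, and it contains
the required path.

Assume the lemma for some $k<n$ and all definable sets, and put
\[
\PP_{k+1}(S)=\bigcup_{T\in\PP_k(S)}\PP_k(T).
\]
Two points in one part of $\PP_k(T)$ are joined by a semialgebraic $k$-monotone
path $\gamma\colon[0,1]\to T$. Let $h=\gamma_{k+1}$. We treat the case
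$h(0)\le h(1)$, the other being symmetric. The function
\[
H(t)=\min\Bigl\{h(1),\ \max_{s\le t}h(s)\Bigr\}
\]
is continuous, semialgebraic and nondecreasing, and it agrees with $h$ at $0$
and $1$. It is constant near any $t$ with $H(t)\ne h(t)$. Indeed, at such a
point either the maximum exceeds $h(1)$, or it exceeds $h(t)$ and is therefore
locally constant.

Thus $\{t:H(t)\ne h(t)\}$ has finitely many components $(s,s')$. On each of
them $H$ is constant and equal to $h(s)=h(s')$. The points $\gamma(s)$ and
$\gamma(s')$ both lie in $T\in\PP_k(S)$, so a semialgebraic $k$-monotone path
in $S$ joins them. Substitute it for $\gamma$ on $[s,s']$.

On the inserted arc, coordinate $k+1$ is constant, and so is every coordinate
which was constant along $\gamma$. A coordinate $i\le k$ moves monotonically
from $\gamma_i(s)$ to $\gamma_i(s')$. After all the substitutions the path is
therefore still $k$-monotone, and its coordinate $k+1$ is $H$.
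\end{proof}

The paths may leave the part which contains their ends; they only have to stay
in $S$. To make them differentiable we first need them to be uniformly strictly
monotone. This is achieved by adding a small parameter as a coordinate.

\begin{lemma}\label{lem:strict}
Given a definable $S\subseteq\R^n$, one can compute a finite partition
$\PP^*(S)$ of $S$ into definable sets with the following property. If $p,q$ lie
in the same part and $p_1<q_1$, then there are $\delta>0$ and a semialgebraic
Lipschitz path $\sigma\colon[p_1,q_1]\to S$ from $p$ to $q$ such that
$\sigma_1(t)=t$ and
\[
\sigma_i\text{ is constant if }p_i=q_i,\qquad
\sigma_i(t)-\delta t\text{ is nondecreasing if }p_i<q_i .
\]
\end{lemma}

\begin{proof}
For $x\in S$ and $\delta>0$ put
\[
x^\delta=\bigl(x,\ \delta,\ (x_i-\delta x_1)_{i\le n},\
(x_1+\delta x_i)_{i\le n},\ (x_1-\delta x_i)_{i\le n}\bigr)\in\R^{4n+1},
\]
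and let $S^*$ be the set of all these points. For fixed $x$, the point
$x^\delta$ lies in a single part of $\PP_{4n+1}(S^*)$ for all sufficiently
small $\delta$. Classifying $x$ by that part gives the definable partition
$\PP^*(S)$.

Given $p,q$ as stated, take $\delta$ so small that $p^\delta,q^\delta$ lie in
one part, that $\delta|q_i-p_i|<q_1-p_1$ for all $i$, and that
$\delta(q_1-p_1)<q_i-p_i$ whenever $p_i<q_i$. Lemma~\ref{lem:part} gives a path
from $p^\delta$ to $q^\delta$ with all coordinates monotone. Along it $\delta$
is constant, and so is $x_i$ if $p_i=q_i$. All the coordinates
$x_1\pm\delta x_i$ are nondecreasing, so $x$ is a Lipschitz function $\sigma$
of $x_1$. Finally, $x_i-\delta x_1$ is nondecreasing when $p_i<q_i$.
\end{proof}

The next lemma rounds a corner inside a cell. It allows the incoming curve to
be constant in coordinates which must not decrease. An arbitrary small
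perturbation would not respect such coordinates.

\begin{lemma}\label{lem:round}
Let $M\subseteq\R^n$ be a $C^2$ cell, let $I\subseteq\{1,\dots,n\}$, and let
$a,b\colon[0,\ep)\to M$ be semialgebraic $C^1$ curves with $a(0)=b(0)$. Suppose
that for each $i\in I$ we have $b_i'(0)>0$, and that either $a_i'(0)>0$ or
$a_i$ is constant. Then for all sufficiently small $\eta>0$ there is a
semialgebraic $C^1$ curve $c\colon[0,\eta]\to M$ which has the jet of $a$ at
$0$ and the jet of $b$ at $\eta$, and satisfies $c_i'>0$ on $(0,\eta]$ for all
$i\in I$.
\end{lemma}

\begin{proof}
Choose an integer $k\ge1$ such that, for all $i\in I$ with $a_i'(0)>0$,
\begin{equation}\label{eq:k}
(1-\lambda)a_i'(0)+\lambda b_i'(0)>0\qquad(0\le\lambda\le1+1/k).
\end{equation}
For $0\le s\le1$ put
\[
\chi(s)=1-(1-s^{1/k})^2,\qquad \rho(s)=\tfrac2k\,s^{1/k}(1-s^{1/k}).
\]
Then $\rho(s)=s\chi'(s)$ for $s>0$, and $0\le\chi\le1$, $0\le\rho\le1/k$.
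Moreover $\chi(0)=\rho(0)=\rho(1)=0$ and $\chi(1)=1$. Below, $\chi$, $\rho$ and
$\lambda=\chi+\rho$ are evaluated at $t/\eta$.

Let $\phi\colon U\to M$ be the $C^2$ inverse of a coordinate projection, with
$U$ open, and write $a=\phi\circ A$ and $b=\phi\circ B$. For small $\eta$ the
curve $C=A+\chi\,(B-A)$ stays in $U$. Put $c=\phi\circ C$. For $0<t\le\eta$,
\[
C'-A'=\chi\,(B'-A')+\rho\,\frac{B-A}{t}.
\]
This shows that $c$ is $C^1$ on $[0,\eta]$ with the required jets. Since
$0\le\chi,\rho\le\lambda$, we also obtain, uniformly on $(0,\eta]$ as
$\eta\to0$,
\[
C'-A'=\lambda\bigl(B'(0)-A'(0)+o(1)\bigr),\qquad C-A=\lambda\,O(\eta).
\]
As $D\phi$ is locally Lipschitz, it follows that
\begin{align*}
c_i'&=a_i'+\bigl(D\phi_i(C)-D\phi_i(A)\bigr)A'+D\phi_i(C)(C'-A')\\
    &=a_i'+\lambda\bigl(b_i'(0)-a_i'(0)+o(1)\bigr).
\end{align*}
Let $i\in I$. If $a_i$ is constant, this equals $\lambda(b_i'(0)+o(1))$, which
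is positive because $\lambda>0$ for $t>0$. Otherwise it is positive for small
$\eta$ by \eqref{eq:k}.
\end{proof}

\section{The decision algorithm}\label{sec:algo}

Fix a system $\Sigma=(S,W,Z,Z_+)$. Its \emph{parts} are the members of the
partition
\[
\PP(\Sigma)=\bigcup_{Q\in\PP_0(S)}\PP^*(Q),
\]
where $\PP_0(S)$ is the partition constructed in Lemma~\ref{lem:part}.

\begin{definition}
An \emph{end} is either a jet $(p,v)\in\R^n\times\R^n$ or a point
$p\in[-\infty,+\infty]^n$ with $p_1=\pm\infty$. In both cases $p$ is its
\emph{position}. A set $B\subseteq\R^n$ \emph{reaches} the end if it contains a
sequence of points $r\to p$ which, in the case of a jet, also satisfy
$r_1\ne p_1$ and $(r-p)/(r_1-p_1)\to v$.

An end with position $p$ is \emph{linked} to an end with position $q$ if, for
some part $P$, both ends are reached by
\begin{equation}\label{eq:B}
B=\{r\in P:\ p_i\le r_i\le q_i\ \text{ for }i\in W,\quad
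p_i<r_i<q_i\ \text{ for }i\in Z\}.
\end{equation}
A \emph{chain} is a sequence of ends $e_0,\dots,e_m$, with
$1\le m\le|\PP(\Sigma)|$, in which each end is linked to the next, and each of
$e_1,\dots,e_{m-1}$ is a jet $(p,v)$ with $p\in S$ and $v_i>0$ for $i\in Z_+$.
\end{definition}

We identify $[-\infty,+\infty]$ with $[-1,1]$ through the semialgebraic
homeomorphism $y\mapsto y/\sqrt{1+y^2}$. Then curve selection applies at
infinite positions too, and being a chain is expressed by a Tarski formula
computable from $\Sigma$.

\paragraph{\underline{Reduction algorithm for \rdfx.}}\mbox{}\\
-- {\sf Input}: an \rdfx-formula $\varphi$.\\
-- {\sf Output}: a Tarski formula defining $\Sol(\varphi)$.
\begin{enumerate}
\item \emph{Normalization.} Compute the ordered forms of
Lemma~\ref{lem:norm}.
\item \emph{Partition.} Compute the parts of each system $\Sigma_l$ occurring
in them.
\item \emph{Elimination of curves.} For each $\Sigma_l$ write a Tarski formula
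$\Gamma_l(\bar c)$ asserting the existence of a chain with the following first
and last members. The first is the jet prescribed at $v_l$ or, if $l=0$, any
end with $p_1=-\infty$. The last is the jet prescribed at $v_{l+1}$ or, if
$l=r$, any end with $p_1=+\infty$.
\item \emph{Assembly.} Return the disjunction, over all ordered forms, of
$\Psi\wedge\Gamma_0\wedge\dots\wedge\Gamma_r$, with the auxiliary variables
existentially quantified.
\end{enumerate}

Correctness follows from the next two lemmas.

\begin{lemma}\label{lem:sound}
Let the first and last members of a chain have positions $p$ and $q$. Then
$\Sigma$ has a semialgebraic solution on $(p_1,q_1)$ whose jets at the finite
ends of this interval are those members.
\end{lemma}

\begin{proof}
It suffices to treat a single link. Solutions for consecutive links have the
same jet at their common end, and the conditions on inner members of a chain
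ensure that their union is a solution.

Let the link go through $P\in\PP^*(Q)$, where $Q\in\PP_0(S)$, and let $B$ be as
in \eqref{eq:B}. Put $I=\{i\in W:p_i<q_i\}$ and $J=W\setminus I$. Since
$B\ne\emptyset$, we have $Z\subseteq I$, and $r_i=p_i=q_i$ for $r\in B$ and
$i\in J$. The set $Q$ lies in one cell $E\subseteq S$ of the decomposition
which lists $J$ first. Hence
\[
M=E\cap\{x:x_i=p_i\text{ for }i\in J\}
\]
is a $C^2$ cell with $B\subseteq M\subseteq S$.

\emph{Curves at the two ends.} Apply curve selection to $B$ at $p$. If the left
end is a jet $(p,v)$, apply it instead to
$\{(r,(r-p)/(r_1-p_1)):r\in B\}$ at $(p,v)$. The first coordinate of the
selected curve exceeds $p_1$ and tends to $p_1$. By monotonicity we can shorten
the curve and use this coordinate as parameter. We obtain a semialgebraic $C^1$
curve $\alpha$ in $B$, defined on an open interval with left end $p_1$, such
that $\alpha_1(t)=t$, $\alpha(t)\to p$, and each $\alpha_i'$ has constant sign.

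For $i\in W$, the function $\alpha_i$ is at least its limit $p_i$, so it is
constant or has positive derivative. For $i\in Z$ it exceeds $p_i$, so its
derivative is positive. In the case of a jet, $\alpha'$ has a limit at $p_1$,
and the mean value theorem shows that this limit is $v$. Thus $\alpha$ extends
to $p_1$ as a $C^1$ curve with jet $(p,v)$. In the same way we obtain a curve
$\beta$ in $B$ at the right end, with the same sign properties.

\emph{Joining them.} Choose $s$ close to $p_1$ and $s'$ close to $q_1$, so that
$\alpha_i(s)<\beta_i(s')$ for all $i\in I$. In particular $s<s'$.
Lemma~\ref{lem:strict} gives a path $\sigma\colon[s,s']\to Q$ from $\alpha(s)$
to $\beta(s')$. Its coordinates in $J$ are constant, so it lies in $M$. Being
semialgebraic and Lipschitz, it is $C^1$ on each of finitely many closed
intervals covering $[s,s']$. On these intervals $\sigma_i'\ge\delta>0$ for
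$i\in I$. Follow $\alpha$ up to time $s$, then $\sigma$, and then $\beta$.

\emph{Rounding the corners.} At time $s$, apply Lemma~\ref{lem:round} to
$a(t)=\alpha(s+t)$ and $b(t)=\sigma(s+t)$. At an inner corner of $\sigma$, let
$b$ be the outgoing piece, and let $a$ be any semialgebraic $C^1$ curve in $M$
which starts with the incoming jet; a straight line in a chart will do. At time
$s'$, argue as at $s$ after the reflection $\gamma(t)\mapsto-\gamma(-t)$.

Take the modified intervals small and disjoint. On each inserted arc the first
coordinate has positive derivative, equal to $1$ at both ends. We may therefore
use it as parameter without changing the end jets. The resulting curve is
semialgebraic and $C^1$, and it lies in $M$ on $(p_1,q_1)$. There its derivative
is nonnegative in the coordinates of $W$ and positive in those of $Z$. It is
thus a solution.
\end{proof}

\begin{lemma}\label{lem:complete}
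Let $\gamma$ be a solution of $\Sigma$ on $(a,b)$. Then there is a chain whose
first and last positions have first coordinates $a$ and $b$, and whose first
and last members are the jets of $\gamma$ at $a$ and $b$ whenever these are
finite.
\end{lemma}

\begin{proof}
The curve may change parts infinitely often. For each part $P$, let
$V_P=\{t\in(a,b):\gamma(t)\in P\}$, and let $U_P$ be the interior of the
closure of $V_P$. A finite union of nowhere dense sets is nowhere dense, so the
open sets $U_P$ have dense union in $(a,b)$.

Put $t_0=a$. If $t_j<b$, choose a part $P_j$ such that $U_{P_j}\cap(t_j,b)$ has
infimum $t_j$, and put $t_{j+1}=\sup U_{P_j}>t_j$. No part can be chosen twice.
Hence $t_m=b$ for some $m\le|\PP(\Sigma)|$. By construction,
$V_{P_j}\cap(t_j,t_{j+1})$ accumulates at both $t_j$ and $t_{j+1}$.

For finite $t_j$, let $e_j$ be the jet of $\gamma$ at $t_j$. If $a=-\infty$,
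let $e_0$ be a limit point of $\gamma(t)$ in $[-\infty,+\infty]^n$ as
$t\to-\infty$ in $V_{P_0}$. If $b=+\infty$, define $e_m$ likewise from
$V_{P_{m-1}}$. By the monotonicity conditions on $\gamma$, the points
$\gamma(t)$ with $t\in V_{P_j}\cap(t_j,t_{j+1})$ belong to the set \eqref{eq:B}
formed from $P_j$, $e_j$ and $e_{j+1}$. This set therefore reaches both ends.
The conditions on the inner members hold because $\gamma$ is a solution.
\end{proof}

By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\Gamma_l$ holds if and only
if $\Sigma_l$ has a solution with the prescribed jets, and in that case it has
a semialgebraic one. Together with Lemma~\ref{lem:norm} and Tarski's theorem,
this proves our first result.

\begin{theorem}\label{thm:main}
From any \rdfx-formula $\varphi$ one can compute a Tarski formula defining
$\Sol(\varphi)$. Every tuple in $\Sol(\varphi)$ occurs in a model whose
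functions are semialgebraic and $C^1$. In particular, satisfiability in \rdfx\
is decidable. \qed
\end{theorem}

It also follows that one can decide sentences
$Q_1x_1\cdots Q_mx_m\,\exists f_1\cdots\exists f_k\,\varphi$, where $\varphi$
is an \rdfx-formula and $Q_1,\dots,Q_m$ are arbitrary quantifiers over numbers.

\section{The limits of decidability}\label{sec:limits}

We use the following form of Hilbert's tenth problem: no algorithm decides
whether a given $P\in\Z[x_1,\dots,x_m]$ has a zero in $\N^m$ \cite{Mat}.

\subsection{Predicates on derivatives}

For a nonempty definable set $K\subseteq\R^d$, let $\rdfx[K]$ be the extension
of \rdfx\ by the atoms $K(D[F_1],\dots,D[F_d])_A$. Such an atom is true if
$(F_1'(t),\dots,F_d'(t))\in K$ for all $t\in A$. An affine combination of
derivatives is itself a derivative, since $c_0+\sum c_iF_i'$ is the derivative
of $c_0\iota+\sum c_iF_i$. Hence $L(F_1',\dots,F_j')\in K$ is also an atom, for
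every affine map $L\colon\R^j\to\R^d$ with real algebraic coefficients.

A \emph{convex polyhedron} is an intersection of finitely many closed
half-spaces. A set is \emph{semilinear} if it is a finite Boolean combination
of half-spaces.

\begin{lemma}\label{lem:shape}
Let $K\subseteq\R^d$ be closed and definable, and suppose that some connected
component of $K$ is not a convex polyhedron. Then there is an affine map $L$
into $\R^d$, with real algebraic coefficients, for which one of the following
holds.
\begin{enumerate}
\item[(a)] For $(a,b)\in[0,1]^2$: \ $L(a,b)\in K$ if and only if $ab=0$.
\item[(b)] For $(a,b)$ near $0$: \ $L(a,b)\in K$ if and only if
$s\,(b-h(a))\ge0$, where $s\in\{1,-1\}$ is fixed.
\item[(c)] For $(a,b,c)\in\R^2\times\R^j$ near $0$, where $j\ge0$: \
$L(a,b,c)\in K$ if and only if $b=h(a)$ and $c=\ell(a)$.
\end{enumerate}
Here $h$ and $\ell$ are continuous near $0$, $\ell(0)=0$, and
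$|h(a)-a^2|\le C|a|^3$ near $0$ for some integer $C\ge1$.
\end{lemma}

\begin{proof}
The germs of $h$ and $\ell$ are determined by $K$ and $L$, so each alternative
is a Tarski condition on the coefficients of $L$. It therefore suffices to find
$L$ with real coefficients.

We first show, by induction on $d$, that every closed semialgebraic
$K\subseteq\R^d$ is semilinear or satisfies (b) or (c). This is clear for
$d\le1$. The boundary $\partial K$ has dimension less than $d$. Decompose it
into $C^3$ cells, and call a point of $\partial K$ \emph{regular} if
$\partial K$ coincides with a single cell near it. The regular points form a
dense semialgebraic subset of $\partial K$. It has finitely many connected
components, each a $C^3$ manifold.

Suppose that all these manifolds have vanishing second fundamental form. Then
each lies in a hyperplane, so $\partial K$ lies in a finite union of
hyperplanes $H_i$. Outside this union, $K$ is a union of chambers of the
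arrangement. If every $K\cap H_i$ is semilinear, so is $K$. Otherwise some
$K\cap H_i$ satisfies (b) or (c) inside $H_i$ by induction, and hence so
does $K$.

In the remaining case there are affine coordinates, centred at a regular point,
in which $\partial K$ is locally the graph of a $C^3$ map
$G\colon\R^e\to\R^{d-e}$ with
\[
G(0)=0,\qquad DG(0)=0,\qquad \partial_1^2G_1(0)=2 .
\]
In a suitable neighbourhood, the complement of the graph is connected if
$d-e\ge2$, and has two components if $d-e=1$. Each component is contained in
$K$ or disjoint from it. They are not all contained in $K$, because
$0\in\partial K$ and $K$ is closed. Thus $K$ is locally the graph itself or,
when $d-e=1$, one of its closed sides. Restricting the first $e$ coordinates to
$(a,0,\dots,0)$ gives (c) or (b), with $h(a)=G_1(a,0,\dots,0)$. This completes
the induction.

Finally, let $K$ be as in the lemma and semilinear. Its components are closed
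and semilinear, and a convex one would be a convex polyhedron. So some
component is not convex. By the Tietze--Nakajima theorem, a closed, connected,
locally convex subset of $\R^d$ is convex \cite{Valentine}. Hence $K$ fails to
be locally convex at some $k_0\in K$. Near $k_0$ it coincides with $k_0+K_0$,
where $K_0$ is a closed cone which is not convex.

Choose distinct $e_1,e_2\in K_0$ such that the open segment between them misses
$K_0$. They are linearly independent, since $K_0$ is a cone containing $0$. For
$a,b\ge0$ we then have $ae_1+be_2\in K_0$ if and only if $ab=0$. After scaling
$e_1$ and $e_2$ down, $L(a,b)=k_0+ae_1+be_2$ satisfies (a).
\end{proof}

\begin{lemma}\label{lem:corner}
In case {\rm(a)} of Lemma~\ref{lem:shape}, satisfiability in $\rdfx[K]$ is
undecidable.
\end{lemma}

\begin{proof}
Take functional variables $f_1,f_2,f_3$, and put $p=f_1-f_2$, $q=f_2-f_3$ and
$r=1-p-q$. By (a), there is a formula $\Theta$ saying that $f_i(0)=0$ and that,
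on $[0,+\infty)$,
\[
0\le f_i'\le1,\qquad f_i'f_j'=0\quad(i\ne j),\qquad p,q,r\ge0,\qquad pqr=0 .
\]
In a model, $(p,q)$ moves on the boundary of a triangle. Parametrize this
boundary with period $3$ by
\[
(\theta,0)\ \text{ on }[0,1],\qquad(2-\theta,\theta-1)\ \text{ on }[1,2],
\qquad(0,3-\theta)\ \text{ on }[2,3],
\]
and let $\theta(t)$ be the continuous lift of $(p(t),q(t))$ with $\theta(0)=0$.

At any $t>0$, whichever of $p,q,r$ vanishes has a minimum, and hence derivative
zero. On the open side $q=0$ this gives $f_2'=f_3'$. Both are then zero, and
$\theta'=f_1'$. Similarly, on the open side $r=0$ we have $f_1'=f_3'=0$ and
$\theta'=f_2'$, while on the open side $p=0$ we have $f_1'=f_2'=0$ and
$\theta'=f_3'$. At a vertex all $f_i'$ vanish. So does $\theta'$, because
$\theta$ is locally a Lipschitz function of $(p,q)$. Therefore
$\theta=f_1+f_2+f_3$.

If $f_1(t)=f_2(t)=f_3(t)$ for some $t\ge0$, then $\theta(t)\in3\Z$, so the
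common value lies in $\N$. Conversely, let $f_1,f_2,f_3$ increase by $1$ in
turn, forever, each move taking time $2$ and starting and ending at rest. This
gives a model of $\Theta$ in which every natural number is such a common value.
Hence
\[
\Theta\ \wedge\ \bigwedge_{i=1}^m\bigl(t_i\ge0\wedge
f_1(t_i)=f_2(t_i)=f_3(t_i)=x_i\bigr)\ \wedge\ P(x_1,\dots,x_m)=0
\]
is satisfiable if and only if $P$ has a zero in $\N^m$.
\end{proof}

In the other two cases, the curvature of $K$ and the product rule together let
us express $f'=g$ up to an arbitrarily small error.

\begin{lemma}\label{lem:curved}
In cases {\rm(b)} and {\rm(c)} of Lemma~\ref{lem:shape}, satisfiability in
$\rdfx[K]$ is undecidable.
\end{lemma}

\begin{proof}
Put $s=1$ in case (c). Fix a closed cube about $0$, of rational size, on which
the description in Lemma~\ref{lem:shape} is valid, and then a sufficiently
small rational $r>0$. For functional terms $w,z$ and a numerical variable $T$,
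consider the condition
\[
\Par(w,z):\qquad |w'|\le r,\quad|z'|\le r,\quad s\,(z'-h(w'))\ge0
\qquad\text{on }[0,T].
\]
In case (b) it is a conjunction of atoms. In case (c), introduce fresh
functional variables $u_0,\dots,u_j$. Besides the bounds on $w'$ and $z'$,
require on $[0,T]$ that $(w',u_0',\dots,u_j')$ lie in the cube, that its image
under $L$ lie in $K$, and that $z'\ge u_0'$. These conditions imply
$\Par(w,z)$. Conversely, if $\Par(w,z)$ holds, they are satisfied by primitives
of $h(w')$ and $\ell(w')$ on $[0,T]$, extended to $C^1$ functions on $\R$. We
use $\Par$ only as a conjunct, so the auxiliary variables do no harm.

For functional terms $f,g$ and a numerical variable $\ep$ with $0<\ep\le1$, put
\[
w_\pm=\tfrac12\iota^2\pm\ep g,\qquad
z_\pm=\tfrac13\iota^3\pm2\ep(\iota g-f)+2s\ep^2\iota .
\]
Differentiation gives
\[
z_\pm'-(w_\pm')^2=\pm2\ep(g-f')+2s\ep^2-\ep^2(g')^2 .
\]
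With a fresh numerical variable $\rho$, let $\Int(f,g)$ be the formula
\[
\rho>0\ \wedge\ C\rho(T+1)^3\le\ep^2\ \wedge\ (|D[g]|\le1)_{[0,T]}\ \wedge\
\Par(\rho w_+,\rho^2z_+)\ \wedge\ \Par(\rho w_-,\rho^2z_-).
\]
Assume its first three conjuncts and $|\rho w_\pm'|\le r$. Then
$|w_\pm'|\le T+1$ on $[0,T]$, and the estimate for $h$ yields
\[
s\bigl(z_\pm'-\rho^{-2}h(\rho w_\pm')\bigr)=\pm2s\ep(g-f')+2\ep^2+R_\pm,
\qquad|R_\pm|\le2\ep^2 .
\]
This has two consequences.
\begin{itemize}
\item $\Int(f,g)$ implies $|f'-g|\le2\ep$ on $[0,T]$.
\item If $f'=g$ and $|g'|\le1$ on $[0,T]$, then $\Int(f,g)$ holds for small
$\rho$ and suitable auxiliary functions.
\end{itemize}

Now let $P\in\Z[x_1,\dots,x_m]$ have degree at most $e$. Compute an integer
$\Lambda\ge1$ such that, for all $B\ge1$, the polynomial $P$ is
$\Lambda B^e$-Lipschitz on $[0,2B]^m$ in the maximum norm. Consider the
conjunction of
\begin{gather*}
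B\ge1,\qquad T=4B,\qquad 0<20\Lambda\ep B^{e+2}<1,\\
f(0)=0,\qquad g(0)=1,\qquad\Int(f,g),\qquad\Int(g,-f),\\
3\le p\le4,\qquad f(p)=0,\qquad
\bigwedge_{i=1}^m\bigl(0\le x_i\le B\wedge f(px_i)=0\bigr),\qquad
P(x_1,\dots,x_m)=0 .
\end{gather*}
A zero of $P$ in $\N^m$ gives a model with $f=\sin$, $g=\cos$ and $p=\pi$.

Conversely, take any model and put $\zeta=g+\mathrm{i}f$. On $[0,T]$ we have
$|\zeta'-\mathrm{i}\zeta|\le3\ep$. Integrating the derivative of
$\exp(-\mathrm{i}t)\zeta(t)$ gives $|f(t)-\sin t|\le3\ep T$. Every zero of $f$
in $[0,T]$ is therefore within $\frac\pi2\cdot3\ep T\le20\ep B$ of $\pi\N$.
Thus $|p-\pi|\le20\ep B$, and $|px_i-\pi n_i|\le20\ep B$ for some $n_i\in\N$.
It follows that
\[
|x_i-n_i|\le\frac{20\ep B(B+1)}{\pi}\le20\ep B^2<1 .
\]
Hence $n_i\le2B$ and $|P(n_1,\dots,n_m)|\le20\Lambda\ep B^{e+2}<1$. Being an
integer, $P(n_1,\dots,n_m)$ is zero.
\end{proof}

\begin{theorem}\label{thm:dich}
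Let $K\subseteq\R^d$ be nonempty, closed and definable. If every connected
component of $K$ is a convex polyhedron, then the new atoms of $\rdfx[K]$ are
expressible in \rdfx\ (with real algebraic constants), and satisfiability in
$\rdfx[K]$ is decidable. Otherwise it is undecidable.
\end{theorem}

\begin{proof}
The map $(F_1',\dots,F_d')$ is continuous, so it sends an interval into $K$ if
and only if it sends that interval into one of the finitely many components of
$K$. These components are definable. If they are convex polyhedra, they are
given by linear inequalities with real algebraic coefficients. The atom
$K(D[F_1],\dots,D[F_d])_A$ is then a disjunction of conjunctions of atoms
$(D[\sum c_iF_i]\ge c_0)_A$, and Theorem~\ref{thm:main} applies. Otherwise
apply Lemmas~\ref{lem:shape}--\ref{lem:curved}.
\end{proof}

For instance, the predicate $|F'|+|G'|\le1$ preserves decidability, while each
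of $(F')^2+(G')^2\le1$ and $F'G'\ge0$ destroys it.

\subsection{Convexity}

Let $\Cx(F)_A$ state that $F$ is convex on $A$, as in \rdf.

\begin{theorem}\label{thm:convex}
Satisfiability is undecidable for conjunctions of \rdfx-atoms and three
convexity atoms, even with only two functional variables.
\end{theorem}

\begin{proof}
Take functional variables $u,v$, and put $w=1-u-v$ and
$Q(a,b)=3-2(a+b)-(a-b)^2$. Let $\Theta$ be the conjunction of
\[
u(0)=1,\qquad D[u](0)=0,\qquad v(0)=0,\qquad D[v](0)=2
\]
and of the following atoms on $[0,+\infty)$:
\begin{gather*}
\Cx(u+\iota^2),\qquad\Cx(v+\iota^2),\qquad\Cx(w+\iota^2),\\
Q(u,v)\ge0,\qquad Q(v,w)\ge0,\qquad Q(w,u)\ge0 .
\end{gather*}
A convex function lies above its tangents. So in a model we have
$u=1-t^2+\xi$ and $v=2t-t^2+\eta$, with $\xi,\eta\ge0$ for $t\ge0$.
Substitution gives
\[
0\le Q(u,v)=-4(1-t)\xi-4t\eta-(\xi-\eta)^2 .
\]
Hence $\xi=\eta=0$ on $(0,1)$, and by continuity
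\begin{equation}\label{eq:arc}
(u,v,w)(t)=(1-t^2,\ 2t-t^2,\ 2t^2-2t)\qquad(0\le t\le1).
\end{equation}
At $t=1$ the jets of $(v,w,u)$ equal those of $(u,v,w)$ at $0$. The interval
atoms are invariant under cyclic permutation and forward translation, so by
induction
\begin{equation}\label{eq:cyc}
(v,w,u)(t+1)=(u,v,w)(t)\qquad(t\ge0).
\end{equation}

Conversely, \eqref{eq:arc} and \eqref{eq:cyc} define $C^1$ functions of period
$3$, which we extend periodically to $\R$. Off the integers their second
derivatives are $-2$ or $4$, so the convexity atoms hold. On $[0,1]$ the three
values of $Q$ are $0$, $3(1-t)^3(1+3t)$ and $3t^3(4-3t)$, all nonnegative. Thus
$\Theta$ is satisfiable.

In every model of $\Theta$, the zeros of $uvw$ in $[0,+\infty)$ are exactly the
natural numbers. Therefore
\[
\Theta\ \wedge\ \bigwedge_{i=1}^m\bigl(x_i=y_i^2\wedge(uvw)(x_i)=0\bigr)\
\wedge\ P(x_1,\dots,x_m)=0
\]
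is satisfiable if and only if $P$ has a zero in $\N^m$.
\end{proof}

This proof needs no predicates beyond those of \rdf. The identity is defined by
its derivative and its value at $0$. A conjunct $(F\ge0)_A$ can be replaced by
$(F^3=g^2)_A$ with $g$ fresh, because $|F|^{3/2}$ is $C^1$. So \rdf\ itself
becomes undecidable when the ring operations are allowed on functions.

\section{Conclusions}

Multiplication of $C^1$ functions is compatible with a decision procedure for
comparisons, monotonicity and derivative bounds over intervals, and
semialgebraic functions serve as canonical models. Decidability is lost by
adding convexity, or any closed definable predicate on first derivatives whose
components are not all convex polyhedra.

Three questions remain open. We do not know whether formulae with only one or
two convexity atoms are decidable. We have not classified the derivative
predicates which are not closed. Finally, we have not analysed the complexity
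of \rdfx. The recursion in Lemma~\ref{lem:part} calls for exponentially many
rounds of cell decomposition, so use in a proof verifier would need a more
economical partition.

\end{document}
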